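# A Short Proof of the Graphical Criterion for Sequential Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential covariate adjustment expresses the effect of several treatments through the g-formula. Jung, Park and Lee (2024) proposed the *sequential adjustment criterion* as a necessary and sufficient graphical condition for its validity. Their soundness proof is a long case analysis, and their completeness proof treats only particular graphs. We give a short proof of both directions for every graph, citing only the fact that d-separation implies conditional independence. For soundness, we identify the graph in the criterion as the diagram of an edge intervention. For completeness, we place random signs along one walk and multiply $2\times2$ determinants. One condition of the criterion has two readings. We prove the equivalence for one of them. For the other, we show that the equivalence is false, although the criterion is sound and becomes complete once covariates may be regrouped.

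## 1 Introduction

Covariate adjustment computes a causal effect as $\sum_{\mathbf z}P(y\mid x,\mathbf z)P(\mathbf z)$. The back-door criterion (Pearl, 1995) is sufficient for this formula to be correct. The adjustment criterion (Shpitser et al., 2010; van der Zander et al., 2014; Perković et al., 2018) is both necessary and sufficient.

For a sequence of treatments, the corresponding expression is the *g-formula* (Robins, 1986). Pearl and Robins (1995) and Jung et al. (2020) gave sufficient graphical conditions for it. Jung et al. (2024) then introduced the *sequential adjustment criterion* (SAC), and their main theorem states that SAC is necessary and sufficient. We know of no proof of that theorem other than theirs. Table 1 compares it with the static proofs and with the one given here.

**Table 1: Proofs of adjustment criteria**

| Proof | Sequential | Soundness | Completeness |
|---|---|---|---|
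| Shpitser et al. (2010) | ✗ | path analysis in a twin network | two cases, parameters left implicit |
| Perković et al. (2018) | ✗ | reduction to a generalized back-door criterion | linear Gaussian models |
| Jung et al. (2024) | ✓ | do-calculus, lists of six and nine path types | three example graphs |
| This paper | ✓ | one edge intervention per stage | one explicit model on a walk |

Our contributions are the following.

1. We prove soundness without do-calculus or any classification of paths.
2. We prove completeness in every graph, using one strictly positive finite model for both ways in which SAC can fail. Neither direction uses the static adjustment criterion.
3. We show that the causal paths in SAC must be understood to avoid the other treatments. Without this the theorem is false, and we prove what remains true.

Several ingredients come from earlier work. Edge interventions are due to Avin et al. (2005) and Shpitser and Tchetgen Tchetgen (2016), and are related to the node splitting of Richardson and Robins (2013). The passage from sequential ignorability to the g-formula is Robins's (1986). Henckel et al. (2024, Lemma 22) restate the static criterion in terms of walks, and our Lemma 3 is a sequential version of one direction of their result. Building a distribution along a connecting path goes back to Geiger and Pearl (1988) and Meek (1995). Tikka (2027) treats each visit of a walk as a separate coordinate of a vector-valued vertex, and also uses an auxiliary model, in his analysis of the napkin formula. What we add is the interpretation of the graph in SAC (Lemma 1) and a determinant argument that is insensitive to the weights of the g-formula (Lemma 4).

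Sec. A contains the proofs.

## 2 Preliminaries

Table 2 collects the notation.

**Table 2: Key notations** (blocks with an index out of range are empty)

| Notation | Definition |
|---|---|
| $\mathbf X^{(i)}$, $\mathbf X^{\ge i}$ | blocks of an ordered set with index at most $i$, at least $i$ |
| $\mathbf H_i$ | $\mathbf X^{(i)}\cup\mathbf Y^{(i)}\cup\mathbf Z^{(i)}$ |
| $\mathbf W_i$ | $\mathbf H_{i-1}\cup\mathbf Z_i$, the conditioning set at stage $i$ |
| $\mathbf L_i$ | $\mathbf Y_i\cup\mathbf Z_{i+1}$, so that $\mathbf W_1=\mathbf L_0$ and $\mathbf W_{i+1}=\mathbf W_i\cup\{X_i\}\cup\mathbf L_i$ |
| $\mathcal G_i$ | $\mathcal G$ without the edges having an arrowhead at $\mathbf X^{\ge i+1}$ |
| $\mathbf C_i$ | vertices other than $X_i$ on directed paths from $X_i$ to $\mathbf Y^{\ge i}$ in $\mathcal G_i$ |

**Structural Causal Models.** Let $\mathcal G$ be a finite graph with directed and bidirected edges and no directed cycle. A structural causal model (SCM) *compatible* with $\mathcal G$ computes each vertex as a function of its parents and of some exogenous variables. The exogenous variables are mutually independent, and two vertices share one only if a bidirected edge joins them. A function may ignore some of its arguments. Observed variables are discrete, as in the formulas of Jung et al. (2024).

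The intervention $\mathrm{do}(\mathbf x)$ replaces the equations of $\mathbf X$ by constants, and $\mathbf Y(\mathbf x)$ is the resulting value of $\mathbf Y$. By acyclicity, the equations have a unique solution for each value of the exogenous variables. Altering some equations can change only the descendants of the altered vertices.

**Graphs.** Every vertex is its own ancestor and descendant. A *walk* is a sequence of consecutive edges in which vertices and edges may repeat. A *path* is a walk without repeated vertices. A walk is *directed* if all its edges are directed and point toward its end. An interior occurrence of a vertex is a *collider* if both adjacent edges have an arrowhead there, and a *non-collider* otherwise.

A path is *d-connecting* given $\mathbf W$ if its colliders are ancestors of $\mathbf W$ and its non-colliders lie outside $\mathbf W$. Two sets are *d-separated* by $\mathbf W$ if no such path joins them. The following is the only result we cite in the proofs.

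**Proposition 1 (Global Markov Property; Pearl, 2000, Thm. 1.2.4; Richardson, 2003).** *Let $\mathbf A,\mathbf B,\mathbf W$ be disjoint. If $\mathbf W$ d-separates $\mathbf A$ from $\mathbf B$ in a graph, then $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf W$ in every compatible SCM.*

**Sequential Adjustment Criterion.** We use the setting of Jung et al. (2024). The sets $\mathbf X,\mathbf Y,\mathbf Z$ are disjoint and ordered as follows.

- The treatments $\mathbf X=(X_1,\dots,X_m)$ are in topological order.
- The outcomes are split as $(\mathbf Y_0,\dots,\mathbf Y_m)$. Here $\mathbf Y_0$ holds those with no ancestor in $\mathbf X$, and $\mathbf Y_i$ holds those whose last ancestor in $\mathbf X$ is $X_i$.
- The covariates are split as $(\mathbf Z_1,\dots,\mathbf Z_m)$, where $\mathbf Z_i$ contains no descendant of $\mathbf X^{\ge i+1}$.

We need only the following consequence:

$$\mathbf H_i\text{ contains no descendant of }\mathbf X^{\ge i+1}\qquad(0\le i\le m).\tag{1}$$

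**Definition 1 (Sequential Adjustment Set).** $\mathbf Z$ is a *sequential adjustment set* if, in every compatible SCM and for all $\mathbf x,\mathbf y$, the effect $P(\mathbf y\mid\mathrm{do}(\mathbf x))$ equals

$$g(\mathbf y;\mathbf x):=\sum_{\mathbf z}\prod_{j=0}^mP(\mathbf z_{j+1},\mathbf y_j\mid\mathbf h_{j-1},x_j,\mathbf z_j)=\sum_{\mathbf z}P(\mathbf w_1)\prod_{j=1}^mP(\mathbf l_j\mid\mathbf w_j,x_j).\tag{2}$$

So that Eq. (2) is defined, we make the usual positivity assumption that $P(x_j\mid\mathbf w_j)>0$ whenever $P(\mathbf w_j)>0$. A product with a zero factor is zero.

**Definition 2 (Proper Sequential Back-Door Graph; Jung et al., 2024).** The graph $\mathcal G_{\mathrm{psbd},i}$ is $\mathcal G_i$ without the edges $X_i\to C$ for $C\in\mathbf C_i$.

**Definition 3 (Sequential Adjustment Criterion; Jung et al., 2024).** $\mathbf Z$ satisfies *SAC* if, for $i=1,\dots,m$,

$$\mathbf W_i\text{ d-separates }X_i\text{ from }\mathbf Y^{\ge i}\text{ in }\mathcal G_{\mathrm{psbd},i},\tag{3}$$

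$$\mathbf Z_i\text{ contains no descendant of }\mathbf C_i\text{ in }\mathcal G.\tag{4}$$

## 3 Limitations of the Existing Statement and Proof

### 3.1 Limitation of the Statement

Jung et al. (2024) write Eq. (4) as $\mathbf Z_i\cap\mathrm{dpcp}_{\mathcal G}(X_i,\mathbf Y^{\ge i})=\emptyset$. This excludes descendants of the vertices, other than $X_i$, on *proper* causal paths from $X_i$ to $\mathbf Y^{\ge i}$. If a proper path is one that meets no other treatment, this is exactly Eq. (4).

If the singleton $\{X_i\}$ is instead substituted literally into their formula for $\mathrm{dpcp}$, then directed paths through later treatments count as well. We call this more restrictive criterion *literal SAC*. The theorem cannot hold for it.

**Proposition 2 (Incompleteness of Literal SAC).** *There is a sequential adjustment set that violates literal SAC.*

To see this, take $X_1\to Z\to X_2\to Y$ with $\mathbf Z_1=\{Z\}$ and $\mathbf Z_2=\emptyset$. Then

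$$g(y;\mathbf x)=\sum_zP(z)P(y\mid x_1,z,x_2)=P(y\mid x_2)=P(y\mid\mathrm{do}(\mathbf x)),$$

although $Z$ lies on a directed path from $X_1$ to $Y$. Def. 3 accepts this set, since $\mathbf C_1=\emptyset$ and the required d-separations hold.

The requirement that $\mathbf Z_i$ contain no descendant of $\mathbf X^{\ge i+1}$ appears in the preamble of their Def. 7. It has to be a standing hypothesis, because validity of the formula does not imply it. In $X_1\to Y\leftarrow X_2\to Z$, for example, Eq. (2) is correct with $\mathbf Z_1=\{Z\}$.

### 3.2 Limitation of the Proof

The existing soundness proof inserts covariates into the formula one at a time. It must therefore show that a suitable order of insertion exists, and this causes the case analysis.

The existing completeness proof exhibits three small graphs in which adjustment fails. The theorem requires a failing model in the *given* graph, in the presence of all the other treatments and covariates. In particular, a bias at one stage must be shown to survive the summation in Eq. (2).

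## 4 Soundness and Completeness of the Sequential Adjustment Criterion

The following is Theorem 1 of Jung et al. (2024), with SAC as in Def. 3.

**Theorem 1 (Soundness and Completeness).** *For every $\mathcal G,\mathbf X,\mathbf Y,\mathbf Z$ as in Sec. 2, the following are equivalent:*

1. *$\mathbf Z$ satisfies SAC.*
2. *$\mathbf Z$ is a sequential adjustment set.*

It also shows that literal SAC can reject a valid set only because of how the covariates are grouped.

**Corollary 1 (Literal SAC).** *Every $\mathbf Z$ satisfying literal SAC is a sequential adjustment set. Conversely, let $\mathbf Z$ be a sequential adjustment set. Moving the descendants of $X_i$ in $\mathbf Z_i$ to block $i+1$, for all $i<m$, gives an ordered set satisfying literal SAC.*

### 4.1 Soundness by an Edge Intervention

Fix the later treatments. Let the vertices of $\mathbf C_i$ read the constant $x_i$ in place of $X_i$, while the other children of $X_i$ in $\mathcal G_i$ still read its natural value. The diagram of this model is $\mathcal G_{\mathrm{psbd},i}$. Under Eq. (4), the model contains the counterfactual outcomes together with the factual $X_i$ and $\mathbf W_i$. Eq. (3) then gives ignorability directly.

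**Lemma 1 (Sequential Ignorability).** *If Eqs. (3, 4) hold at stage $i$, then in every compatible SCM,*

$$\mathbf Y^{\ge i}(\mathbf x^{\ge i})\perp\!\!\!\perp X_i\mid\mathbf W_i.\tag{5}$$

**Lemma 2 (Robins's Argument).** *If Eq. (5) holds for all $i$, then $P(\mathbf y\mid\mathrm{do}(\mathbf x))=g(\mathbf y;\mathbf x)$.*

For example, add the edge $X_1\to Y$ to the graph of Prop. 2. At stage 1, $Y$ reads $x_1$ and $x_2$, while $Z$ reads $X_1$. One graph thus displays $Y(x_1,x_2)$, $X_1$ and $Z$. A single world intervention graph would display $Z(x_1)$ instead of $Z$, which is the obstacle noted by Jung et al. (2024, Sec. 3.2).

### 4.2 Completeness by a Single Walk

At stage $i$, call a walk *open* if all its colliders lie in $\mathbf W_i$ and none of its non-colliders does.

**Definition 4 (Witness).** A *witness* at stage $i$ is a walk in $\mathcal G$ from $X_i$ to a vertex of $\mathbf Y^{\ge i}$ that avoids $\mathbf X^{\ge i}$ after its start, and that is either directed but not open, or open but not directed.

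**Lemma 3 (Existence of a Witness).** *If Eq. (3) or Eq. (4) fails at stage $i$, there is a witness at stage $i$.*

**Definition 5 (Walk Model).** Given a witness, replace each traversal of a bidirected edge by $\leftarrow U\to$, with a new exogenous $U$ each time. Number the positions of the resulting walk $0,\dots,n$, and write $l\to k$ when its edge between adjacent positions $l$ and $k$ points to $k$. Using independent noise at each position, generate signs $B_0,\dots,B_n\in\{+1,-1\}$ by

$$P\big(B_k=b\mid (B_l)_{l\to k}\big)=\frac16\Big(3+b\sum_{l\to k}B_l\Big).\tag{6}$$

Each vertex on the walk is the vector of the signs at its positions. Each vertex off the walk is an independent fair sign.

In this model, the true mean of $B_n$ under $\mathrm{do}(\mathbf x)$ depends on $x_i$ exactly when the walk is directed. The mean computed from Eq. (2) depends on $x_i$ exactly when the walk is open.

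**Lemma 4 (Failure of Adjustment).** *The walk model of a witness is compatible with $\mathcal G$, has a strictly positive distribution, and satisfies $P(\mathbf y\mid\mathrm{do}(\mathbf x))\ne g(\mathbf y;\mathbf x)$ for some $\mathbf x,\mathbf y$.*

For example, take $X_1\to Y\to Z$ with $\mathbf Z_1=\{Z\}$. The walk $X_1\to Y\to Z\leftarrow Y$ is a witness, and its model has $X_1=B_0$, $Y=(B_1,B_3)$ and $Z=B_2$. The mean of $B_3$ under $\mathrm{do}(x_1)$ is $0$, whereas adjustment for $Z$ gives $-3x_1/80$.

## 5 Conclusion

We proved that SAC characterizes sequential covariate adjustment in every graph (Thm. 1). Soundness is the Markov property of an edge intervention followed by Robins's argument (Lemmas 1 and 2). Completeness is a determinant computation on one walk (Lemmas 3 and 4). The literal reading of the criterion is not complete (Prop. 2), but it is sound, and complete up to regrouping the covariates (Cor. 1).

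## A Proofs

### A.1 Proof of Theorem 1

Lemmas 1 and 2 give soundness. Lemmas 3 and 4 give completeness.

**Proof of Lemma 1.** Alter the SCM by fixing $\mathbf X^{\ge i+1}=\mathbf x^{\ge i+1}$ and by substituting $x_i$ for the argument $X_i$ in the equations of $\mathbf C_i$. The altered model is compatible with $\mathcal G_{\mathrm{psbd},i}$. By Eq. (3) and Prop. 1, it satisfies $\mathbf Y^{\ge i}\perp\!\!\!\perp X_i\mid\mathbf W_i$. It remains to identify these variables.

*$X_i$ and $\mathbf W_i$ keep their original values.* None of them descends from $\mathbf X^{\ge i+1}$, by Eq. (1). None descends from $\mathbf C_i$ either. This holds for $\mathbf Z_i$ by Eq. (4). Since $\mathbf C_i$ consists of strict descendants of $X_i$, it holds for $\mathbf H_{i-1}$ by Eq. (1) and for $X_i$ by acyclicity.

*$\mathbf Y^{\ge i}$ takes the value $\mathbf Y^{\ge i}(\mathbf x^{\ge i})$.* Let $\mathbf A$ be the set of ancestors of $\mathbf Y^{\ge i}$ in $\mathcal G_i$, excluding $X_i$. Every child of $X_i$ in $\mathcal G_i$ that belongs to $\mathbf A$ lies in $\mathbf C_i$, and so reads $x_i$. Hence the altered equations of $\mathbf A$ involve no vertex outside $\mathbf A$, and they are the equations that $\mathbf A$ obeys under $\mathrm{do}(\mathbf x^{\ge i})$. ∎

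**Proof of Lemma 2.** For $P(\mathbf w_i)>0$, put

$$q_i(\mathbf w_i):=P\big(\mathbf Y^{\ge i}(\mathbf x^{\ge i})=\mathbf y^{\ge i}\mid\mathbf w_i\big),\qquad q_{m+1}:=1.$$

By Eq. (5) and positivity, we may add $X_i=x_i$ to the conditioning event.

By Eq. (1), $\mathrm{do}(\mathbf x^{\ge i+1})$ changes neither $X_i$ nor $\mathbf Y_i$. On the event $X_i=x_i$, the solution under $\mathrm{do}(\mathbf x^{\ge i+1})$ therefore also solves the equations under $\mathrm{do}(\mathbf x^{\ge i})$. On that event, $\mathbf Y^{\ge i}(\mathbf x^{\ge i})=\big(\mathbf Y_i,\mathbf Y^{\ge i+1}(\mathbf x^{\ge i+1})\big)$. It follows that

$$q_i(\mathbf w_i)=\sum_{\mathbf z_{i+1}}P(\mathbf l_i\mid\mathbf w_i,x_i)\,q_{i+1}(\mathbf w_{i+1}).\tag{A.1}$$

Since $\mathbf Y_0(\mathbf x)=\mathbf Y_0$, we have $P(\mathbf y\mid\mathrm{do}(\mathbf x))=\sum_{\mathbf z_1}P(\mathbf w_1)\,q_1(\mathbf w_1)$. Substituting Eq. (A.1) for $i=1,\dots,m$ gives Eq. (2). ∎

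**Proof of Lemma 3.** Let $A\notin\mathbf W_i$ be an ancestor of $\mathbf W_i$. A *detour* replaces an occurrence of $A$ by $A\to\cdots\to W\leftarrow\cdots\leftarrow A$, going down a shortest directed path to $\mathbf W_i$ and back. The turning point $W$ is the only collider of the detour and its only vertex in $\mathbf W_i$.

*Suppose Eq. (4) fails.* Then some directed path from $X_i$ to $\mathbf Y^{\ge i}$ in $\mathcal G_i$ contains an ancestor $C\ne X_i$ of $\mathbf Z_i$. This path avoids $\mathbf X^{\ge i}$ after its start. If it meets $\mathbf W_i$, it is a witness. Otherwise, a detour at $C$ makes it an open walk that is not directed. The detour avoids $X_i$ by acyclicity and $\mathbf X^{\ge i+1}$ by Eq. (1), so this walk is a witness.

*Suppose Eq. (3) fails.* Within $\mathcal G_{\mathrm{psbd},i}$, take a d-connecting path from $X_i$ to $\mathbf Y^{\ge i}$ and add a detour at each collider outside $\mathbf W_i$. Discard everything before the last occurrence of $X_i$. The resulting walk is open. It is not directed, because $\mathcal G_{\mathrm{psbd},i}$ has no directed path from $X_i$ to $\mathbf Y^{\ge i}$.

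Suppose this walk contained $X_k$ with $k>i$. No edge of $\mathcal G_{\mathrm{psbd},i}$ has an arrowhead at $X_k$, so the preceding edge points back toward the start. Following the walk backward for as long as its edges point that way, we reach $X_i$ or a collider. Then $X_k$ is an ancestor of $\{X_i\}\cup\mathbf W_i$, contrary to Eq. (1). So the walk is a witness. ∎

**Proof of Lemma 4.** Each coordinate of a vertex is computed from its own noise, from coordinates of that vertex's parents, and from exogenous signs placed on its bidirected edges. The model is thus compatible with $\mathcal G$. It is strictly positive because every probability in Eq. (6) is at least $1/6$.

By Def. 4, $X_i=B_0$, each later treatment is independent of all other variables, and $B_n$ is a coordinate of $\mathbf Y^{\ge i}$. Fix the values of all treatments except $X_i$. Let $\tau(x_i)$ and $\gamma(x_i)$ be the means of $B_n$ under $P(\cdot\mid\mathrm{do}(\mathbf x))$ and $g(\cdot\,;\mathbf x)$, respectively. We show that exactly one of these two functions is constant.

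The later treatments can be deleted from every conditioning event in Eq. (2). By the chain rule, the factors with $j\ge i$ then multiply to $P(\mathbf l_i,\dots,\mathbf l_m\mid\mathbf w_i,x_i)$. The earlier factors multiply to a probability distribution $\rho$ on values of $\mathbf W_i$ that does not involve $x_i$. Hence

$$\gamma(x_i)=\sum_{\mathbf w}\rho(\mathbf w)\,E[B_n\mid B_0=x_i,\mathbf W_i=\mathbf w].\tag{A.2}$$

*Case 1: the witness is directed but not open.* The signs form a Markov chain with $E[B_k\mid B_{k-1}]=B_{k-1}/3$. By Eq. (1), no earlier treatment lies on the walk, so $\tau(x_i)=3^{-n}x_i$. On the other hand, $\mathbf W_i$ reveals an interior sign of the chain, so $B_n\perp\!\!\!\perp B_0\mid\mathbf W_i$. By Eq. (A.2), $\gamma$ is constant.

*Case 2: the witness is open but not directed.* No chain of arrows leads from position $0$ to position $n$, so $\tau$ is constant.

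The event $\mathbf W_i=\mathbf w$ fixes exactly the collider signs, together with some independent signs off the walk. Call the other positions, including $0$ and $n$, *free*. Colliders are never adjacent, so two successive free positions either are adjacent or flank a collider. If their signs are $a$ and $b$, Eq. (6) contributes to the joint probability

- the factor $(3+ab)/6$ if they are adjacent;
- the factor $(3+c(a+b))/6$ if they flank a collider with sign $c$.

All remaining factors equal $1/2$. Summing over the interior free signs is therefore matrix multiplication. Order rows and columns as $(+1,-1)$. Then the matrix $N_{\mathbf w}(a,b):=P(B_0=a,B_n=b,\mathbf W_i=\mathbf w)$ is a positive multiple of a product of the matrices

$$\begin{pmatrix}4&2\\2&4\end{pmatrix},\qquad\begin{pmatrix}5&3\\3&1\end{pmatrix},\qquad\begin{pmatrix}1&3\\3&5\end{pmatrix},$$

with one of the last two for each collider. Their determinants are $12$, $-4$ and $-4$. If the walk has $r$ colliders, then $\det N_{\mathbf w}$ is nonzero with sign $(-1)^r$ *for every* $\mathbf w$. Finally,

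$$E[B_n\mid B_0=1,\mathbf w]-E[B_n\mid B_0=-1,\mathbf w]=\frac{2\det N_{\mathbf w}}{P(B_0=1,\mathbf w)\,P(B_0=-1,\mathbf w)}.$$

By Eq. (A.2), $\gamma(1)-\gamma(-1)$ is an average of nonzero numbers of the same sign. So $\gamma$ is not constant. ∎

### A.2 Proof of Corollary 1

Literal SAC implies SAC, so the first claim follows from Thm. 1. For the second, we adapt the argument of Shpitser et al. (2010, Thm. 5).

By Thm. 1, $\mathbf Z$ satisfies SAC. For $1\le i<m$, let $\mathbf D_i$ be the set of descendants of $X_i$ in $\mathbf Z_i$, and put $\mathbf D_0=\mathbf D_m=\emptyset$. The new blocks are $(\mathbf Z_i\setminus\mathbf D_i)\cup\mathbf D_{i-1}$, and the new conditioning sets are $\mathbf W_i\setminus\mathbf D_i$. The new block $i$ still contains no descendant of $\mathbf X^{\ge i+1}$. If the old blocks were in topological order, so are the new ones, because $\mathbf D_i$ has no descendant in $\mathbf Z_i\setminus\mathbf D_i$.

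At stage $m$, the two versions of SAC agree, the conditioning set is unchanged, and $\mathbf D_{m-1}$ contains no descendant of $X_m$. Both conditions therefore hold.

At a stage $i<m$, the set $\mathbf W_i\setminus\mathbf D_i$ contains no descendant of $X_i$, so the literal form of Eq. (4) holds. Suppose a path from $X_i$ to $\mathbf Y^{\ge i}$ in $\mathcal G_{\mathrm{psbd},i}$ is d-connecting given $\mathbf W_i\setminus\mathbf D_i$. It is not d-connecting given $\mathbf W_i$, so it has a non-collider $D\in\mathbf D_i$. Follow the path from $D$ along an outgoing edge for as long as the edges point away from $D$. There are three possible stopping points.

- We reach $X_i$. This gives a directed cycle.
- We reach a collider. Then $X_i$ is an ancestor of $\mathbf W_i\setminus\mathbf D_i$, which is false.
- We reach the endpoint in $\mathbf Y^{\ge i}$. By Eq. (1), a directed path from $X_i$ to $D$ lies in $\mathcal G_i$. Hence $D\in\mathbf C_i\cap\mathbf Z_i$, contrary to Eq. (4).

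No such path exists, so Eq. (3) holds for the new blocks. ∎
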